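# How Many Sample Moments Does a Robust Mean Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Bayesian median of means of Orenstein (2019) seeks robustness by correcting the sample mean with the sample variance and skewness. This paper determines how robust any function of the first $m$ sample moments can be when only a finite, unknown variance is assumed. The minimax deviation at confidence $1-\delta$ is found up to a universal constant, simultaneously in $m$ and $\delta$. There is a sharp transition at $m\sim\log(1/\delta)/(2\log\log(1/\delta))$. Below it no function of the moments is sub-Gaussian. Above it the moments alone attain the constant $\sqrt2$, which is optimal even with access to the whole sample. With twice as many moments, an explicit procedure based on Gaussian quadrature does the same.

## 1 Introduction

Let $X_1,\dots,X_n$ be iid with mean $\theta$ and unknown variance $\sigma^2<\infty$. Robust estimators of $\theta$ usually sort, split or truncate the observations. An exception is the *approximate Bayesian median of means* of Orenstein (2019),
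$$\hat\theta_{\rm aBMM}=\bar X-\frac{v_3}{3(n\alpha+2)\,v_2},$$
where $v_k$ is the $k$-th central sample moment and $\alpha>0$ is a Dirichlet parameter. It is the start of a Cornish–Fisher expansion whose later terms involve higher sample moments.

Each of these moments is more sensitive to outliers than the mean it is meant to repair, and the third need not even have an expectation. How much robustness can such corrections deliver, and how many are needed to compete with the best estimators?

Call a Borel function of $n^{-1}\sum_iX_i^k$, $k=1,\dots,m$, an *$m$-moment estimator*. It may depend on $n$ and $\delta$. Let $r_m=r_m(n,\delta)$ be the infimum of those $r$ for which some $m$-moment estimator satisfies
$$P\big[\,|\hat\theta-\theta|>r\sigma/\sqrt n\,\big]\le\delta$$
under every distribution with finite variance. Throughout,
$$L=\log\frac1\delta\ge1,\qquad \tau=\frac{\delta^{-1/(2m-2)}}{m},\qquad \Lambda=\frac{\tau}{\sqrt m}+\frac{\tau\sqrt m}{\log(e+\tau)} .$$
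The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants. Theorems 6 and 8 show that
$$r_m\asymp\sqrt L+\Lambda\qquad\text{for all } m\ge2\text{ and } n\ge CL. \tag{1}$$

The uniformity in $m$ locates a transition. Fix $\varepsilon>0$ and let $L\to\infty$ and $n/L\to\infty$. By (1) and Theorem 10,
$$\frac{r_m}{\sqrt L}\longrightarrow\begin{cases}\infty&\text{if } m\le(\frac12-\varepsilon)L/\log L,\\ \sqrt2&\text{if } m\ge(\frac12+\varepsilon)L/\log L.\end{cases}\tag{2}$$
So $o(L)$ power sums have, to first order, the same minimax accuracy as the raw data. For comparison, the median of means keeps order $L$ block averages and has a larger constant.

The constant $\sqrt2$ is attained by running the estimator of Lee and Valiant (2022) on a surrogate for the data:

1. Find a finitely supported measure $\nu\ge0$ with $\int x^k\,d\nu=\sum_iX_i^k$ for $k=0,\dots,m$.
2. Remove mass $6L$ from each end of $\nu$, and let $\kappa$ be the mean of what remains.
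3. Set $\hat s=\inf\{s>0:\int\min\{(x-\kappa)^2/s^2,1\}\,d\nu\le L/3\}$.
4. Return $\kappa+n^{-1}\int(x-\kappa)\big(1-(x-\kappa)^2/\hat s^2\big)_+\,d\nu$, or $\kappa$ if $\hat s=0$.

At the threshold in (2), a particular $\nu$ is used. Once $m\ge(1+\varepsilon)L/\log L$, every choice works. This includes the Gaussian quadrature rule, which is computed from the moments by linear algebra (Golub and Welsch, 1969).

**Example 1 (One outlier).** Suppose one observation equals $H$ and the others vanish. Then $v_3/v_2=(n-2)H/n$, so
$$\hat\theta_{\rm aBMM}=\gamma\,\frac Hn,\qquad\gamma=1-\frac{n-2}{3(n\alpha+2)}.$$
For $\delta<1/4$ and Bernoulli$(2\delta/n)$ data, such a sample has probability above $\delta$. The estimator therefore needs $r\ge(|\gamma|-2\delta)/\sqrt{2\delta}$. The recommended value $\alpha=1$ has $\gamma>2/3$ and keeps the Chebyshev rate of the sample mean. The value $\alpha=(n-8)/(3n)$ cancels the outlier exactly.

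**Paper structure.** Section 2 reviews earlier work. Section 3 treats the skewness correction. Section 4 proves (1) and (2) and discusses the choice of $m$. Section 5 concludes.

## 2 Related Work

Catoni (2012) showed that the sample mean needs $r\asymp\delta^{-1/2}$, and that $r\sim\sqrt{2L}$ is attainable when $\sigma$ is known. Normal data show that no estimator does better. Devroye, Lerasle, Lugosi and Oliveira (2016) studied sub-Gaussian estimators systematically, and Lee and Valiant (2022) obtained the constant $\sqrt2$ with unknown $\sigma$. Later work includes refinements of the median of means (Minsker, 2023) and optimal estimators from convex analysis (van Parys and Zwart, 2026). None of these procedures is a function of a few sample moments. Lee and Valiant do interpret their estimator as a third-moment correction, but its moments are truncated at a data-dependent level.

Sample moments are used as mergeable summaries by Gan, Ding, Tai, Sharan and Bailis (2018). Their guarantee rests on a bound of Kong and Valiant (2017): two laws on $[-1,1]$ that share $m$ moments are within $O(1/m)$ in Wasserstein distance. That bound scales with the range of the data, so it does not give sub-Gaussian deviations. Exact recovery of points from power sums is studied by Melánová, Sturmfels and Winter (2021). To the author's knowledge, neither (1) nor (2) appears in the literature.

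Several tools below are borrowed. Counting sign changes and testing against a polynomial of matching sign is the classical method of Chebyshev and Markov (see Karlin and Studden, 1966). Choosing the smallest plausible scale is in the spirit of Lepski's method. Lower bounds from rare atoms appear in Catoni (2012) and Devroye et al. (2016).

## 3 Skewness-Corrected Means

The cancellation in Example 1 helps under every distribution. Write $z_i=(X_i-\theta)/(\sigma\sqrt n)$, and let $e_k$ be the $k$-th elementary symmetric polynomial. By independence,
$$\mathbb E\,e_k(z)^2=\mathbb E\,e_k(z_1^2,\dots,z_n^2)\le1/k!. \tag{3}$$

**Proposition 2.** *Let $n\ge9$ and $\alpha=(n-8)/(3n)$, and set $\hat\theta_{\rm aBMM}=\bar X$ when $v_2=0$. Under finite variance alone,*
$$\mathbb E(\hat\theta_{\rm aBMM}-\theta)^4\le C\sigma^4/n^2 .$$

*Proof.* For a sample with mean zero,
$$\sum_{i<j}(x_i-x_j)^2=n^2v_2,\qquad\sum_{i<j}(x_i-x_j)^2(x_i+x_j)=n^2v_3.$$
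Hence the estimator is the average of the leave-two-out means, the pair $\{i,j\}$ having weight proportional to $(x_i-x_j)^2$. Let $T$ be its value at $z$. Relabel so that $|z_1|$ is largest, and let $s,q,p$ be the sums of the first, second and third powers of $z_2,\dots,z_n$.

Pairs that do not contain the index $1$ have total weight at most $\min\{1,4q/z_1^2\}$. Indeed, their squared differences sum to at most $(n-1)q$, while $(z_1-z_j)^2\ge z_1^2/4$ if $|z_1|>2\sqrt q$. It follows that $(n-2)|T|\le|s|+4\sqrt q$.

Let $Y=\max\{\sqrt q,|e_2(z)|^{1/2},|e_3(z)|^{1/3}\}$. The identity
$$\tfrac12(s^2-q)\,e_2(z)-s\,e_3(z)=\tfrac1{12}s^4+\tfrac14q^2-\tfrac13sp$$
gives $s^4/12\le Y^2(s^2+Y^2)/2+4|s|Y^3/3$, so $|s|\le4Y$. Finally, $q^2\le2e_2(z_1^2,\dots,z_n^2)$, and (3) yields $\mathbb EY^4\le2$. ∎

By Markov's inequality this estimator has $r\lesssim\delta^{-1/4}$. By (1), no function of the sample mean, variance and skewness improves on that order.

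## 4 Moment Estimators

### 4.1 Typical samples and sign changes

Let $\psi(u)=\max\{-1,\min\{u,1\}\}$. Call $x\in\mathbb R^n$ *$(\theta,\sigma)$-typical* if $z_i=(x_i-\theta)/(\sigma\sqrt n)$ satisfies
$$\prod_{i\in A}|z_i|\le\delta^{-1/2}\big(4/\sqrt{|A|}\big)^{|A|}\quad\text{for all nonempty }A\subseteq\{1,\dots,n\},\tag{T1}$$
$$\Big|\sum_i\psi(z_i/t)\Big|\le5L,\qquad\sum_i\psi(z_i/t)^2\le5L\quad\text{for all }t\ge L^{-1/2}.\tag{T2}$$
For $\sigma=0$, only the constant sample $\theta$ is typical. A typical sample remains typical when $\sigma$ increases.

**Lemma 3.** *The data are $(\theta,\sigma)$-typical with probability at least $1-\delta$.*

*Proof.* By (3) and Markov's inequality, with probability at least $1-\delta/2$,
$$e_k(z_1^2,\dots,z_n^2)\le\frac{2^{k+1}}{\delta\, k!}\le\delta^{-1}(16/k)^k\quad\text{for all }k\ge1.$$
This implies (T1).

Put $t_0=L^{-1/2}$ and $U_i=\psi(z_i/t_0)$. Then $\sum\mathbb EU_i^2\le L$, and $|\sum\mathbb EU_i|\le L/4$ because $|u-\psi(u)|\le u^2/4$. Since $e^u\le1+u+u^2$ on $[-1,1]$, each of $\exp(\pm\sum U_i)$ and $\exp(\sum U_i^2)$ has mean at most $e^{2L}$. So (T2) fails at $t_0$ with probability at most $3e^{-3L}\le\delta/2$. It extends to $t>t_0$ because
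$$|t\psi(z/t)-t_0\psi(z/t_0)|\le(t-t_0)\psi(z/t_0)^2 .\qquad∎$$

Let $\mu,\nu$ be finitely supported measures with the same mass and the same first $m$ moments, and set $S(z)=\nu(z,\infty)-\mu(z,\infty)$. Then $\int f\,d(\nu-\mu)=\int f'S$, so
$$\int QS=0\qquad\text{for every polynomial }Q\text{ of degree at most }m-1.\tag{4}$$
A *lobe* of a step function is a maximal interval on which it has constant nonzero sign. The next two lemmas construct a polynomial that is concentrated near the origin and agrees in sign with the distant lobes.

**Lemma 4.** *Let $\ell\ge1$ be an integer, $d>0$ and $D=\ell d$. Let $\zeta_1,\dots,\zeta_p$ be real with $|\zeta_j|\ge D$, and suppose $\sum1/|\zeta_j|\le1/d$ after at most two terms are omitted. There is a real-rooted polynomial $K\ge0$ of degree at most $\ell-1$ such that $Q(z)=K(z)\prod_j(1-z/\zeta_j)$ satisfies*
$$0\le Q(z)\le C\min\{1,(d/z)^6\}\ \ (|z|\le D),\qquad|Q(z)-1|\le C|z|/d\ \ (|z|\le d).\tag{5}$$

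*Proof.* Let $s=\sum1/\zeta_j$ over the retained terms, so that $|s|D\le\ell$. On $[-D,D]$ the full product lies between $0$ and $4e^{-sz}$. If $\ell<200$, take $K=1$. Otherwise choose an even $k\in[4\ell/5,4\ell/5+2]$ and an odd $b\in[\ell/50,\ell/50+2]$, and put
$$K(z)=\Big(1+\frac{sz}k\Big)^k\Big(\frac{T_b(z/D)}{bz/D}\Big)^6,$$
where $T_b(x)=\pm\sin(b\arcsin x)$ is the Chebyshev polynomial. The degree is at most $0.92\ell+8\le\ell-1$.

Since $|1+u|\le e^u$ for $u\ge-5/4$, the first factor is at most $e^{sz}$ on $[-D,D]$. The second is at most $\min\{1,(50d/z)^6\}$ there. This proves the first bound. For either choice of $K$, $Q(0)=1$ and $|Q|\le C$ on the complex disc $|z|\le2d$, so Cauchy's estimate gives the second. ∎

**Lemma 5.** *Let $S$ be a step function with bounded support, $M\ge1$ an integer and $t>0$. List the moduli of the endpoints of its lobes, two per lobe, as $a_1\ge a_2\ge\cdots$, padded with zeros. Put $c_i=a_{2(M-i)+2}$ for $1\le i\le M$. Let $\ell$ minimize $\max\{c_i,ti\}/i^2$, and set $d=\max\{c_\ell/\ell,t\}$ and $D=\ell d$. Then*
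$$c_i\ge di^2/\ell>ti\qquad\text{for }\ell t/d<i\le M.\tag{6}$$
*Moreover, some real-rooted $Q$ of degree at most $M$ satisfies (5) and $QS\ge0$ almost everywhere on $\{|z|>D\}$.*

*Proof.* Minimality gives $\max\{c_i,ti\}\ge di^2/\ell$, which implies (6).

Intersect the lobes with $\{|z|>D\}$, and let $p$ be the number of resulting intervals. All their ends are lobe endpoints of modulus above $D$, except possibly for two ends at $\pm D$. Since $c_\ell\le D$, this gives $2p-2\le2(M-\ell)+1$, so $p\le M-\ell+1$.

Let $b_1\ge\dots\ge b_p\ge D$ be the moduli of their inner ends. At most $2(j-1)+2$ lobe endpoints have modulus above $b_j$. Hence $b_j\ge a_{2j+2}=c_{M-j}$ for $j<M$, and by (6),
$$\sum_{j\le \min\{p,\,M-\ell-1\}}\frac1{b_j}\le\sum_{i>\ell}\frac{\ell}{di^2}\le\frac1d.$$
At most two indices are missing from this sum.

Working outwards from $\pm D$, place a zero $\zeta$ at an inner end whenever the sign of $\prod(1-z/\zeta)$ must change to agree with $S$. Lemma 4 gives $Q$, of degree at most $p+\ell-1\le M$. ∎

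### 4.2 Theoretical guarantees

#### 4.2.1 Upper bound

Consider all triples $(y,\theta',\sigma')$ such that $y\in\mathbb R^n$ has the observed first $m$ moments and is $(\theta',\sigma')$-typical. Let $(\hat y,\hat\theta,\hat\sigma)$ minimize $\sigma'$, with ties broken lexicographically. For $m\ge2$, the triples with $\sigma'$ at most a large bound form a nonempty compact set. So the minimizer exists, and it is a semialgebraic function of the moments.

**Theorem 6.** *If $m\ge2$ and $n\ge CL$, then $|\hat\theta-\theta|\le C(\sqrt L+\Lambda)\,\sigma/\sqrt n$ whenever the data are $(\theta,\sigma)$-typical. Hence $r_m\lesssim\sqrt L+\Lambda$.*

*Proof.* Let $x$ be the data and $y=\hat y$. Since $\hat\sigma\le\sigma$, the sample $y$ is $(\hat\theta,\sigma)$-typical. Normalize so that $\theta=0$, $\sigma\sqrt n=1$ and $\hat\theta=\eta\ge0$. The quantity to bound is $\Delta=n\eta$.

Form $S$ from the counting measures $\mu$ of $x$ and $\nu$ of $y$. Apply Lemma 5 with $M=m-1$ and $t=\max\{L^{-1/2},A\eta\}$, where $A\ge2$ is a constant fixed below.

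*Step 1: the center.* Let $\phi(u)=\int_0^uQ$. By (5), $|\phi(u)-u|\le Cu^2/t$ on $[-t,t]$. Also
$$\int_{-t}^tQS=\sum_i\phi\big(t\psi(y_i/t)\big)-\sum_i\phi\big(t\psi(x_i/t)\big).$$
With $y_i'=y_i-\eta$, and because $\eta\le t/2$,
$$|t\psi(y_i/t)-\eta-t\psi(y_i'/t)|\le2t\psi(y_i'/t)^2,\qquad\psi(y_i/t)^2\le2\eta^2/t^2+2\psi(y_i'/t)^2 .$$
So (T2) gives $\int_{-t}^tQS\ge\Delta-C(\Delta/A+Lt)$. Fix $A$ with $C/A\le1/2$. By (4), (5) and the sign of $QS$ outside $[-D,D]$,
$$\Delta\lesssim Lt+I,\qquad I=\int_{|z|>t}|S(z)|\min\{1,d^2/z^2\}\,dz.$$
Since $Lt\le\sqrt L+AL\Delta/n$ and $n\ge CL$, it suffices to prove $I\lesssim Lt+\Lambda$.

By (T2), $|S|\le25L$ on $\{|z|>t\}$. This settles the case $d\le2t$, so assume $d>2t$.

*Step 2: the height of $S$.* The function $S$ is integer valued. Split its jumps into unit steps, each assigned to a different coordinate of $x$ or $y$ at that location. The steps between $0$ and $\pm1$ are the lobe endpoints. Let $h(u)$ count the other steps of modulus at least $u$. Then
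$$|S(z)|\le1+h(|z|).$$

Put $i_0=\lfloor\ell t/d\rfloor$ and $k=M-i_0\ge M/2$. By (6) and $M!\ge(M/e)^M$, the $2k$ largest endpoint moduli exceed $t$ and have product at least $(dM/e^2)^{2k}$.

For $u\ge t$, apply (T1) to these $2k$ coordinates together with the $h=h(u)$ others. Here $|y_i|\le2|y_i'|$ whenever $|y_i|\ge t$, and the bounds for the two samples combine through $j^j{j'}^{j'}\ge((j+j')/2)^{j+j'}$. With $\rho=d\sqrt M$ and $C_0=8\sqrt2e^2$, the result is
$$\Big(\frac{\rho M}{C_0}\Big)^{2k}\Big(\frac{u\sqrt{M+h}}{C_0}\Big)^{h}\le e^L=(m\tau)^{2M}\le(2M\tau)^{2M}.$$
The same inequality holds with $h$ replaced by $0$. That version gives $2i_0\log(\rho M/C_0)\le i_0L/k\le2Lt/d$. Therefore
$$h\log\frac{u\sqrt{M+h}}{C_0}\le B:=2M\log\frac{2C_0\tau}{\rho}+\frac{2Lt}d,\qquad\text{and }B\ge0.$$
Separating the cases $u\sqrt{M+h}\le C_0^2$ and $u\sqrt{M+h}>C_0^2$ yields
$$h(u)\lesssim u^{-2}+B/\log(e+u\sqrt M).$$

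*Step 3: integration.* For $b\ge a>0$,
$$\log(e+b)\le\big(1+\log(b/a)\big)\log(e+a).\tag{7}$$
Using this with $a=u\sqrt M$ and $b=\rho$ for $u\le d$,
$$I\lesssim d+\frac1t+\frac{Bd}{\log(e+\rho)},\qquad\text{where }\frac1t\le Lt.$$
If $\rho>2eC_0\tau$, then $0\le B\le2Lt/d-2M$, so $d\le Lt$ and $Bd\le2Lt$. Otherwise $d\lesssim\tau/\sqrt m$, and (7) with $b=2eC_0\tau$ gives
$$\frac{Bd}{\log(e+\rho)}\le2Lt+2\sqrt M\,\frac{\rho\log(b/\rho)}{\log(e+\rho)}\lesssim Lt+\frac{\tau\sqrt m}{\log(e+\tau)}.$$
In both cases $I\lesssim Lt+\Lambda$. ∎

#### 4.2.2 Lower bound

The hard instances hide a shift of almost all observations behind small movements of about $m$ evenly spaced outliers. Let $m_1=\lfloor(m-2)/2\rfloor$, $m_2=\lceil(m-2)/2\rceil$ and $J=\{-m_1,\dots,m_2\}\setminus\{0\}$. For an integer $h\ge1$, put
$$h_0=h,\qquad h_j=\lceil h|j|^{-3/2}\rceil\ \ (j\in J),\qquad N=h_0+\sum_{j\in J}h_j .$$
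Since $\sum_{j\neq0}|j|^{-3/2}<5.3$, one has $m-1\le N\le m-1+12(h-1)$.

**Lemma 7.** *There is a universal $a\in(0,1/10]$ with the following property. For $n\ge2N$ and $\eta=ah/(n-N)$, there are $x,y\in\mathbb R^n$ with equal first $m$ moments such that $n-N$ coordinates of $x$ equal $\eta$, and $n-N$ coordinates of $y$ equal $-\eta$. Of the remaining coordinates of each sample, $h_j$ lie within $1/2$ of $j$, for each $j\in J\cup\{0\}$.*

*Proof.* Let $\omega(z)=\prod_{j\in J}(1-z/j)$ and
$$\beta_j=\frac1{|j\omega'(j)|}=\frac{m_1!\,m_2!}{(m_1+j)!\,(m_2-j)!}\le1 .$$
For parameters $u,v\in[-a/2,a/2]$ and $\xi_j\in[-1,1]$, set $s_j=\xi_ja^2h\beta_j/j^2$ and $w_j=|s_j|/h_j\le a^2|j|^{-1/2}$. Define
$$S=-(n-N)\mathbf 1_{[-\eta,\eta]}+h\mathbf 1_{[-a-u,\,a+v]}+\sum_{j\in J}\operatorname{sgn}(\xi_j)\,h_j\mathbf 1_{[j-w_j/2,\,j+w_j/2]} .$$
Note that $\eta\le a$. The aim is to make $S$ orthogonal to the $m$ polynomials
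$$P_\pm(z)=(a\pm z)\omega(z),\qquad P_i(z)=\frac{z^2\omega(z)}{i^2\omega'(i)(z-i)}\quad(i\in J),$$
which form a basis of the polynomials of degree at most $m-1$. All $O(\cdot)$ terms in this proof have universal constants.

Pairing $j$ with $-j$ shows that $\omega=1+O(a)$ on $[-2a,2a]$. On the interval around $j\in J$,
$$\frac{\omega(z)}{(z-j)\omega'(j)}=\prod_{l\in J\setminus\{j\}}\Big(1+\frac{z-j}{j-l}\Big)=1+O(a^2),$$
because $\sum_l(j-l)^{-1}=O(\log(2|j|))$ and $\sum_l(j-l)^{-2}=O(1)$.

The intervals indexed by $J$ thus contribute $O(\sum_j|s_j|w_j/\beta_j)=O(ha^4)$ to $\int SP_+$, and
$$\int SP_+=h\Big(2av+\frac{v^2-u^2}2+O(a^3)\Big).$$
The same holds for $P_-$ with $u$ and $v$ exchanged.

Measure $\int SP_i$ in units of $a^2h\beta_i/i^2$. The interval around $i$ contributes $\xi_i+O(a^2)$, and the two central terms contribute $O(a)$. The interval around $j\ne i$ contributes, in absolute value, at most
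$$\frac{Cw_j|i|}{|j|\,|j-i|}\le Ca^2\big(|j|^{-3/2}+|j-i|^{-3/2}\big).$$
The total is $\xi_i+O(a)$.

For small $a$, each of the $m$ integrals therefore has opposite signs on the two faces of the parameter box where its own parameter is extreme. The integrals are continuous, so the Poincaré–Miranda theorem gives a common zero.

For each term $c\mathbf 1_{[p,q]}$ of $S$ with $c>0$, put $c$ copies of $p$ in $x$ and $c$ copies of $q$ in $y$. If $c<0$, do the reverse with $|c|$ copies. If $\xi_j=0$, put $h_j$ copies of $j$ in both. Then $\sum f(y_i)-\sum f(x_i)=\int f'S=0$ for every polynomial $f$ of degree at most $m$. ∎

**Theorem 8.** *If $m\ge2$ and $n\ge CL$, then $r_m\gtrsim\sqrt L+\Lambda$.*

*Proof.* Suppose two distributions both give probability above $\delta$ to the same moment vector. The estimate at that vector must be accurate for both, so
$$n|\theta_1-\theta_2|\le r_m\sqrt n\,(\sigma_1+\sigma_2).\tag{8}$$

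First put mass $L/(2n)$ at $1$, or at $-1$, and the rest at $0$. The zero sample has probability above $\delta$, and (8) gives $r_m\ge\sqrt{L/2}$. This suffices when $\tau$ is below a constant $\tau_0$. Indeed, $\Lambda\lesssim\sqrt L$ is then clear for $m\le L+1$, while $\tau\le\sqrt e/m$ for larger $m$.

Now let $\tau\ge\tau_0$, which forces $m\le L$. Take $h=1+\lfloor m/\log\tau\rfloor$, so that $N\le m-1+12m/\log\tau\le13m$. Take $x,y$ from Lemma 7. Put $T=c_0\tau$, where the small constant $c_0$ is chosen first and $\tau_0\ge1/c_0$ afterwards.

Give each of the $N$ outlying coordinates of $x$ mass $p_i/n$, where $p_i=(T\max\{1,|j|\})^{-2}$ if the coordinate belongs to the group near $j$. Put the remaining mass at $\eta$. A sample from this law is a permutation of $x$ with probability at least
$$\frac{n!}{(n-N)!}\Big(1-\frac Nn\Big)^{n-N}\prod_i\frac{p_i}n\ \ge\ \prod_i\frac{p_i}{2e}\ \ge\ (C_1T)^{-2N}m^{-2(m-1)},$$
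where $C_1$ is universal. The last step uses $\prod_{j\in J}|j|^{h_j}\le m^{m-1}C^h$ and $h\le N$. Since $\tau^{2N}\le\tau^{2(m-1)}e^{24m}$, this probability exceeds $(m\tau)^{-2(m-1)}=\delta$ when $c_0$ is small.

The mean and variance of this law satisfy
$$n\sigma_1^2\le4N/T^2,\qquad n|\theta_1-\eta|\le2N/T^2\le ah/2,$$
where the last inequality holds for large $\tau_0$ because $h\ge m/\log\tau$. Build a second law from $y$ and $-\eta$ in the same way. As $n\eta\ge ah$, (8) gives $ah\le4r_m\sqrt N/T$. Hence $r_m\gtrsim h\tau/\sqrt m\gtrsim\Lambda$. ∎

#### 4.2.3 The asymptotic constant

In this subsection $\varepsilon>0$ is fixed, $L\to\infty$ and $n/L\to\infty$. Step 1 of the procedure in Section 1 is carried out in one of two ways:

- **(a)** $m\ge(\frac12+\varepsilon)L/\log L$, and $\nu$ is the counting measure of $\hat y$.
- **(b)** $m\ge(1+\varepsilon)L/\log L$, and $\nu$ is any measurable choice allowed by Step 1.

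Work in the coordinate $u=\sqrt L\,(x-\theta)/(\sigma\sqrt n)$, and let $\mu$ be the counting measure of the data.

**Lemma 9.** *In either case, along any sequence of typical samples, $|\int\psi\,d\nu|+\int\psi^2d\nu=O(L)$. Moreover $\int f\,d(\nu-\mu)=o(L)$ whenever*
$$f(u)=\frac{cu+g(u)u^2}{1+u^2},$$
*with $c\in\mathbb R$ and $g$ continuous on the one-point compactification of $\mathbb R$.*

*Proof.* Only the first $\lceil(\frac12+\varepsilon)L/\log L\rceil$ moments are used in case (a), and the first $\lceil(1+\varepsilon)L/\log L\rceil$ in case (b). Call this number $M+4$.

*Step 1: few lobes are far away.* Let $R=L/\log^2L$. If $j$ observations have modulus at least $R/2$, then (T1) gives $j\log\big(R\sqrt j/(8\sqrt L)\big)\le L/2$. Thus
$$j\le(\tfrac12+o(1))L/\log L.$$

In case (a), $\Lambda=O(\sqrt L)$, so Theorem 6 places the center of $\hat y$ at $O(L/n)$. The same count then holds for the coordinates of $\hat y$ beyond $R$. Each lobe endpoint uses a separate coordinate, so $S$ has at most $(1+o(1))L/\log L$ lobe endpoints beyond $R$.

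In case (b), $S$ jumps upwards only at observations. So each lobe has an endpoint at an observation, and each observation serves at most two lobes. There are then at most $4j+2\le(2+o(1))L/\log L$ lobe endpoints beyond $R$.

*Step 2: the Cauchy transform of $S$ is small.* Put $i_*=\lfloor\varepsilon L/(4\log L)\rfloor$, and apply Lemma 5 to $\operatorname{sgn}(u)S(u)$ with $t=R/i_*$. By Step 1, $c_{i_*}\le R$ eventually. The choice of $\ell$ then gives $d\le MR/i_*^2\to0$.

Let $P(u)=u^3Q(u)$. Then $\int PS=0$ by (4), and $PS\ge0$ outside $[-D,D]$. Inside, $Q\ge0$, and (T2) gives
$$\operatorname{sgn}(u)S(u)\ge-\mu\{v:|v|\ge|u|\}\ge-5L(1+u^{-2}).$$
By (5), $\int|PS|=2\int(PS)_-\lesssim L(d^2+d^4)=o(L)$.

For $\operatorname{Im}w>0$, another use of (4) gives
$$F(w):=\frac1L\int\frac{S(u)}{u-w}\,du=\frac1{LP(w)}\int\frac{P(u)S(u)}{u-w}\,du .$$
As $Q$ is real-rooted with $Q(0)=1$, one has $|P(\mathrm iy)|\ge y^3$. Hence, for each $y>0$,
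$$F(\mathrm iy)=\frac1L\int\log(1+\mathrm iu/y)\,d(\nu-\mu)\longrightarrow0.$$

*Step 3: other test functions.* The imaginary part at $y=1$ compares the integrals of $\arctan u=\psi(u)+O(\psi(u)^2)$. The difference of the real parts at $y=1/2$ and $y=1$ compares those of $\log\frac{1+4u^2}{1+u^2}\asymp\psi(u)^2$. With (T2), this proves the first claim.

Next, $F'(w)=-L^{-1}\int(u-w)^{-1}d(\nu-\mu)$, and
$$(u-w)^{-1}=-w^{-1}-w^{-2}\psi(u)+O(\psi(u)^2)$$
locally uniformly in $w$. So $F'$ and $F$ are locally bounded along the sequence. By Vitali's theorem both tend to zero on the upper half-plane.

Taking $w=\mathrm i$ proves the second claim for $u/(1+u^2)$ and $u^2/(1+u^2)$. Partial fractions prove it for $g(u)=(u-w)^{-1}$ with $w\notin\mathbb R\cup\{\pm\mathrm i\}$. These functions and the constants span a dense subspace of the continuous functions on the compactified line. The measures $L^{-1}u^2(1+u^2)^{-1}(\nu-\mu)$ have bounded total variation, so the claim follows for every $g$. ∎

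For a measure $\lambda$ and $s>0$, write
$$V_\lambda(s)=\int\min\{u^2/s^2,1\}\,d\lambda,\qquad W_\lambda(s)=\int u(1-u^2/s^2)_+\,d\lambda .$$
Extend both continuously to $s=0$, where $W_\lambda(0)=0$. Put $s_\lambda=\inf\{s>0:V_\lambda(s)\le L/3\}$.

The one external estimate needed is Proposition 3 of Lee and Valiant (2022), numbered as in the arXiv version. In the present units it says that, for small $\delta$ and every distribution with finite variance, with probability at least $1-\delta/2$,
$$|W_\mu(s)|\le\Big(1+\frac{C\log L}L\Big)\sqrt2\,L\quad\text{for every }s>0\text{ with }V_\mu(s)=L/3.\tag{9}$$

**Theorem 10.** *In cases (a) and (b), the procedure of Section 1, run with $\delta/2$ in place of $\delta$, has error at most $(1+o(1))\,\sigma\sqrt{2L/n}$ with probability at least $1-\delta$. The $o(1)$ term is uniform over all distributions with finite variance.*

*Proof.* It suffices to run the procedure with $\delta$ and bound the failure probability by $3\delta/2$. Let $\nu'$ be $\nu$ translated by $-\kappa$. In the coordinate $u$, the output multiplied by $n$ is $n\kappa+W_{\nu'}(s_{\nu'})$. By Lemma 3 and (9), it is enough to show that along every sequence of typical samples,
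$$n\kappa+W_{\nu'}(s_{\nu'})=W_\mu(s_\mu)+o(L).\tag{10}$$

Lemma 9 gives $\nu\{|u|\ge1\}\le V_\nu(1)\le(5+o(1))L$. So the trimming leaves only mass in $(-1,1)$, and $(n-12L)|\kappa|\le|\int\psi\,d\nu|+12L$. Thus $\kappa=O(L/n)$.

Let $f$ be the integrand of $V(s)$ or $W(s)$, with $s$ in a compact subset of $(0,\infty)$. Then
$$f(u-\kappa)-f(u)+\kappa f'(0)=O\big(|\kappa\,\psi(u)|+\kappa^2\big).$$
By Cauchy–Schwarz, the $\nu$-integral of the right side is $O(L\sqrt{L/n})=o(L)$. Also $f$ has the form in Lemma 9, with $g$ depending continuously on $s$ in the uniform norm. Hence, uniformly on such compact sets,
$$V_{\nu'}(s)=V_\mu(s)+o(L),\qquad n\kappa+W_{\nu'}(s)=W_\mu(s)+o(L).\tag{11}$$

By (T1), fewer than $L/8$ observations have modulus above $10^3$. With (T2) this gives $V_\mu(10^4)<L/4$, so eventually $s_\mu,s_{\nu'}\le10^4$. Comparing integrands shows that for every $\lambda$,
$$|W_\lambda(s)-W_\lambda(s')|\le\max\{s,s'\}\,|V_\lambda(s)-V_\lambda(s')|.\tag{12}$$

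Fix $\eta\in(0,1)$ and put $s_*=\max\{s_{\nu'},\eta\}$. By (12), $|W_{\nu'}(s_*)-W_{\nu'}(s_{\nu'})|\le\eta L/3$. If $s_\mu<s_*=\eta$, then likewise $|W_\mu(s_*)-W_\mu(s_\mu)|\le\eta L/3$. In the remaining cases, (11) gives
$$L/3=V_\mu(s_\mu)\le V_\mu(s_*)\le L/3+o(L)\quad\text{if }s_\mu\ge s_*,$$
$$L/3-o(L)\le V_\mu(s_*)\le V_\mu(s_\mu)\le L/3\quad\text{if }s_\mu<s_*\text{ and }s_*>\eta,$$
and so $W_\mu(s_*)-W_\mu(s_\mu)=o(L)$ by (12). Applying (11) at $s_*$ and then letting $\eta\to0$ proves (10). ∎

### 4.3 Choosing $m$

If $m\sim cL/\log L$ for a constant $c>0$, then (1) reads
$$r_m=L^{\max\{1/2,\;1/(2c)-1/2\}+o(1)}.$$
Since $r_m$ is nonincreasing in $m$, this gives the first half of (2). Theorem 10 and the Normal lower bound give the second.

The transition can be located more finely. For $m\asymp L/\log L$, (1) shows that $r_m=O(\sqrt L)$ exactly when $\tau/\log(e+\tau)=O(\sqrt{\log L})$. Solving for $m$, sub-Gaussian estimation from $m$ moments is possible if and only if
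$$\frac L{m-1}\le2\log L-\log\log L+2\log\log\log L+O(1).$$

## 5 Conclusion

Corrections of the sample mean by sample moments can be fully robust. The optimal deviation from $m$ moments has order $\sqrt L+\Lambda$, and about $L/(2\log L)$ moments are necessary for sub-Gaussian deviations. The same number, to first order, suffices for the best possible constant.

The results treat the moments as exact real numbers, and no attempt was made to optimize the universal constants. The estimator in case (a) is defined by a nonconvex search. Whether an efficient procedure can avoid the factor of two lost in case (b), and how much numerical precision it would need, remain open.
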